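# Counting crowds: Sharp multiplicity and uniqueness bounds for private computation with endogenous participation

Claude

*Autonomous unpublished manuscript*

We study the game of Ghosh and Ligett, in which $N$ agents, whose privacy requirements are drawn independently from a distribution $F$ with density $f$, decide whether to join a computation with announced Laplace$(1/\varepsilon)$ noise. The game was known to have multiple equilibria for some parameters and, for bounded densities, a unique one in large enough populations. We count its equilibria at every $N\ge3$ and every $\varepsilon$ for two broad classes of distributions. If $f^{-1/2}$ is convex (for instance, if $f$ is log-concave), or if the logarithm of the requirement has a log-concave density, then there are at most three Bayes-Nash equilibria, and the values of $\varepsilon$ with more than one form a single, possibly empty, interval. The exponent $-1/2$ is best possible for every $N\ge4$, and a monotone hazard rate is not enough.

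We also sharpen the known uniqueness theorem under its own assumptions. For densities bounded by $c$ and $\delta=1-F(\varepsilon)>0$, we find the worst-case condition for uniqueness, exactly apart from a case of equality. It lowers the sufficient population from order $c\varepsilon/\delta^2$ to order $c\varepsilon/\delta$. If $r(1-F(r))$ is unimodal, then $N\ge1/\delta$ suffices. For convex $f^{-1/2}$, the bound of three extends to symmetric equilibria when the population size is unknown, provided its prior has an increasing failure rate and a tail that is not geometric.

## 1. INTRODUCTION

Much of the personal data in use today is volunteered. People decide whether to answer a survey, enroll in a study, or let an application record their activity, and they usually decide before knowing who else will agree. Yet the protection they receive depends on exactly that. A fixed amount of noise that conceals one record among a million may conceal very little among ten.

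Differential privacy [Dwork et al. 2006] makes this dependence precise, and Ghosh and Ligett [2013] used it to turn participation into a game. An analyst commits to a noise level, and each agent joins if the privacy she expects, given the behavior of the others, meets her own requirement. Ghosh and Ligett showed that this game can have several equilibria, that extra noise can reduce participation at some of them, and that for bounded densities the multiplicity disappears as the population grows, provided some agents would participate even alone.

An analyst, however, faces one particular population. She would like to know how many outcomes are possible, which noise levels leave the outcome in doubt, and how many people she must reach to remove that doubt. Can these questions be answered exactly, without passing to a limit?

**Our contributions.** Our main result (Theorem 3.5) counts all Bayes-Nash equilibria, including full and zero participation, for every $N\ge3$ and every $\varepsilon$. It applies to *admissible* distributions, those for which $f^{-1/2}$ is convex or the logarithm of the requirement has a log-concave density. These include all log-concave densities and all lognormal, gamma, Weibull and Pareto distributions. Either the equilibrium is unique for every $\varepsilon$, or there is a window $[\varepsilon_-,\varepsilon_+]$ with exactly three equilibria inside, two at each endpoint, and one outside. A density with $k$ admissible pieces has at most $2k+1$ equilibria. Some restriction on shape is unavoidable: for $N\ge4$, the number of equilibria is unbounded if the exponent $-1/2$ is lowered at all, or if we assume only a monotone hazard rate (Theorem 3.6).

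We then turn to uniqueness. Let $\delta=1-F(\varepsilon)>0$, and suppose only that $f\le c$. The proof of Theorem 3.16 of Ghosh and Ligett requires a population of order $c\varepsilon/\delta^2$. We show that
$$N\ \ge\ \frac{c\varepsilon}{\delta\max\{\delta,1-\delta\}}$$
suffices, as a consequence of a criterion that is best possible at each $N$ apart from a case of equality (Theorem 3.7). If $r(1-F(r))$ is unimodal, as it is for admissible $F$, the density bound is unnecessary: the equilibrium is unique once the expected number of agents willing to participate alone is at least one. The constant one is optimal (Theorem 3.9).

For admissible $F$ with finite mean, these results locate the window in large populations (Theorem 3.10). It opens within a factor $e/(e-1)$ of the $(1-1/N)$-quantile of $F$, and closes at $(1+o(1))N\max_r r(1-F(r))$. Finally, we treat an unknown population size, a direction left open in footnote 3 of Ghosh and Ligett. Our uniqueness conditions hold for symmetric equilibria under any prior with finite mean. So does the count, if $f^{-1/2}$ is convex and the prior has an increasing failure rate and a non-geometric tail (Theorem 3.11).

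### 1.1. Related work

The closest work is that of Ghosh and Ligett [2013], to whom the model and the equilibrium equation are due. For symmetric equilibria they prove existence and parity statements (their Theorem 3.7), and uniqueness for small $\varepsilon$ or large $N$ (their Theorems 3.12 and 3.16). They give no upper bound on the number of equilibria, and we know of no later one for this game. Subsequent work has studied participation in other models, including data acquisition by an optimizing learner [Cummings et al. 2022], marketplaces with a continuum of users [Sen et al. 2024], coalitions with commonly known privacy costs [Bassily et al. 2026], and information sharing among firms [Liu and Rahimian 2026].

Windows with three equilibria are familiar from binary choice models in which the externality is *linear* in the participation rate [Brock and Durlauf 2001; Gordon et al. 2009]. Here the externality is a polynomial of degree $N-1$, and unimodality of the density does not bound the number of equilibria. Nöldeke and Peña [2016] count the symmetric equilibria of a different finite participation game, with complete information.

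Our proofs draw on several known ideas. For a smooth function $g$ with $g'>0$, convexity of $(g')^{-1/2}$ means that $g$ has nonpositive Schwarzian derivative. It is classical that a negative Schwarzian derivative is preserved by composition and limits an increasing map to three fixed points [Singer 1978; de Melo and van Strien 1993]. Our observation is that the expected privacy guarantee has this property, as a consequence of a moment inequality that goes back to Keilson [1972]. To handle all noise levels at once, we use a l'Hospital-type monotonicity argument in the manner of Pinelis [2006]. Convexity of $f^{-1/2}$ appears in mechanism design as a sufficient condition for regularity [Ewerhart 2013]. We prove everything that we use from these sources.

## 2. MODEL

There are $N\ge2$ agents. An analyst announces that she will compute a statistic of the participants' data, of sensitivity $1/n$ when $n$ agents take part, and add Laplace$(1/\varepsilon)$ noise to it. Each participant then receives $(\varepsilon/n)$-differential privacy. Larger values of $\varepsilon>0$ correspond to less noise.

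### 2.1. The participation game

Agent $i$ privately observes a requirement $r_i$. The requirements are drawn independently from a commonly known continuous distribution function $F$ with $F(0)=0$. Given the strategies of the others, her expected privacy from joining is
$$p_i=\mathbb E\Big[\frac{\varepsilon}{1+n_{-i}}\Big],$$
where $n_{-i}$ is the number of other participants. A profile of strategies is a *Bayes-Nash equilibrium* if every agent joins when $r_i>p_i$ and abstains when $r_i<p_i$. We identify strategies that agree almost surely.

We allow asymmetric profiles. We also count the profile in which nobody joins, whenever it is an equilibrium; Ghosh and Ligett exclude it from their counts.

### 2.2. Distributions of requirements

*Definition* 2.1. $F$ is *admissible on* an open interval $I\subseteq(0,\infty)$ if it has a positive density $f$ on $I$ satisfying one of the following:

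- **(A)** $f^{-1/2}$ is convex on $I$;
- **(B)** $s\mapsto\log f(e^s)$ is concave on $\log I$.

$F$ is *$k$-admissible* if it is admissible on each of $k$ disjoint open intervals that together have probability one. It is *admissible* if $k=1$, and we then write $I=(r_{\min},r_{\max})$, allowing $r_{\max}=\infty$.

Every log-concave density satisfies (A), since $f^{-1/2}=\exp(-\tfrac12\log f)$. Condition (B) says that the logarithm of the requirement has a log-concave density. A histogram with $k$ bins is $k$-admissible. Either condition makes $f$ continuous on $I$, but $f$ need not be bounded or differentiable.

## 3. EQUILIBRIUM ANALYSIS

Three functions are used throughout:
$$T(z)=1+z+\dots+z^{N-1},\qquad G(r)=\frac{Nr}{T(F(r))},\qquad R(r)=r(1-F(r)).$$
We add a subscript $N$ when the population varies. The function $G$ is continuous on $(0,\infty)$, and
$$r\le G(r)\le Nr,\qquad R(r)=\frac{G(r)}{N}\big(1-F(r)^N\big). \tag{1}$$

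### 3.1. Characterizing all equilibria

We first check that asymmetric profiles contribute nothing, as is common in symmetric games with complementarities [Amir et al. 2008]. The resulting equation is that of Ghosh and Ligett's Theorem 3.3. Letting the threshold range outside the support of $F$ makes it cover full and zero participation too.

**LEMMA 3.1.** *In every equilibrium all agents use a common threshold, and equilibria correspond one-to-one to the solutions $r>0$ of $G(r)=\varepsilon$. A solution exists, every solution is at most $\varepsilon$, and two solutions $r<s$ satisfy $F(r)<F(s)$.*

PROOF. In equilibrium, agent $i$ joins with probability $q_i=1-F(p_i)$. Fix $i\ne j$, and let $S$ count the participants other than $i$ and $j$. Conditioning on the decision of $j$ in $p_i$, and on that of $i$ in $p_j$, gives
$$p_i-p_j=\varepsilon(q_i-q_j)\,\mathbb E\Big[\frac1{1+S}-\frac1{2+S}\Big].$$
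The expectation is positive, while $(p_i-p_j)(q_i-q_j)\le0$ because $F$ is nondecreasing. Hence $p_i=p_j$.

If each of the other agents abstains with probability $z$, the expected privacy is
$$\varepsilon\int_0^1\big(z+(1-z)t\big)^{N-1}dt=\frac\varepsilon N\,T(z).$$
Equilibria are therefore given by the solutions of $r=\frac\varepsilon NT(F(r))$, that is, of $G(r)=\varepsilon$. This equation determines $r$ from $F(r)$, so distinct solutions have distinct values of $F$ and give distinct equilibria. The remaining claims follow from (1) and continuity. □

Counting equilibria thus amounts to finding the shape of $G$. For this we need two convexity properties of $T$, both of which come from one inequality.

Call a nonnegative sequence $(a_j)_{j\ge0}$ *log-concave* if $a_0>0$, its support is an interval, and $a_{j+1}/a_j$ is nonincreasing on the support. Call it *geometric* if $a_j=a_0\theta^j$ for some $\theta\ge0$. A summable log-concave sequence decays at least geometrically, so its binomial moments $M_i=\sum_j\binom ji a_j$ are finite.

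**LEMMA 3.2** (cf. [Keilson 1972]). *Let $(a_j)$ be summable and log-concave. Then its tail sums $s_j=\sum_{l\ge j}a_l$ are summable and log-concave. Moreover $M_1^2\ge M_0M_2$, with strict inequality unless $(a_j)$ is geometric.*

PROOF. We have $\sum_js_j=M_0+M_1<\infty$. On the support, $s_j/a_j=\sum_{l\ge0}a_{j+l}/a_j$ is nonincreasing in $j$, and hence so is $s_{j+1}/s_j=1-a_j/s_j$. Thus $(s_j)$ is log-concave, which implies $s_0s_{i+j}\le s_is_j$.

Now $s_0=M_0$, $\sum_{i\ge1}s_i=M_1$, and $\sum_{i,j\ge1}s_{i+j}=\sum_{l\ge2}(l-1)s_l=M_2$. Therefore
$$M_1^2-M_0M_2=\sum_{i,j\ge1}(s_is_j-s_0s_{i+j})\ge0 .$$
If equality holds, the terms with $i=1$ show that $(s_j)$ is geometric, and then so is $a_j=s_j-s_{j+1}$. □

**PROPOSITION 3.3.** *For $N\ge3$, the functions $w=(T')^{-1/2}$ and $b=T/T'$ are strictly convex on $(0,1)$.*

PROOF. Write $T(z)=\sum_jt_jz^j$. For $w$ we use only that the bounded sequence $(t_{j+1})_{j\ge0}$ is log-concave and not geometric. Fix $z\in(0,1)$ and let $a_j=\sum_{l>j}t_lz^l$. These are the tail sums of the log-concave sequence $(t_{j+1}z^{j+1})$, so $(a_j)$ is log-concave. It is not geometric, because its successive differences are not. Its binomial moments are
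$$M_i=\sum_l\binom l{i+1}t_lz^l=\frac{z^{i+1}T^{(i+1)}(z)}{(i+1)!}.$$
Lemma 3.2 gives $(T'')^2/4>T'T'''/6$, and so
$$w''=3(T')^{-5/2}\Big(\frac{(T'')^2}4-\frac{T'T'''}6\Big)>0 .$$

For $b$, differentiating $(1-z)T=1-z^N$ gives $T=(1-z)T'+Nz^{N-1}$. Hence
$$b(z)=1-z+\frac N{\Delta(z)},\qquad \Delta(z)=\frac{T'(z)}{z^{N-1}}=\sum_{j=0}^{N-2}(N-1-j)z^{-j-1}. \tag{2}$$
Now take $a_j=(N-1-j)z^{-j}$ for $0\le j\le N-2$, and $a_j=0$ otherwise. This sequence is log-concave and not geometric. In terms of its moments,
$$\Delta=\frac{M_0}z,\qquad \Delta'=-\frac{M_0+M_1}{z^2},\qquad \Delta''=\frac{2(M_0+2M_1+M_2)}{z^3}.$$
Therefore
$$\Big(\frac1\Delta\Big)''=\frac{2(\Delta')^2-\Delta\Delta''}{\Delta^3}=\frac{2(M_1^2-M_0M_2)}{z^4\Delta^3}>0. \qquad\square$$

### 3.2. The number of equilibria

Where $F$ has a continuous density, and with $z=F(r)$,
$$G'(r)=\frac{N\,T'(z)}{T(z)^2}\,\big(b(z)-rf(r)\big). \tag{3}$$
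The next lemma shows that each admissible interval contains at most one stretch on which $G$ decreases.

**LEMMA 3.4.** *Let $N\ge3$, and let $F$ be admissible on $I$. Then $\{r\in I:G'(r)<0\}$ is a possibly empty open interval, and $G'$ has at most two zeros in $I$.*

PROOF. Let $Q$ be the inverse of $F$ on $J=F(I)$. It is continuously differentiable, with $Q'=1/f(Q)$. We will use the fact that a continuous function with a nonincreasing right derivative is concave.

Suppose first that (B) holds. Then $\phi(s)=s+\log f(e^s)$ is concave. Put $v=Q\,f(Q)=\exp\phi(\log Q)$. Since $Q'/Q=1/v$, the right derivative of $v$ is $\phi'_+(\log Q)$, so $v$ is concave on $J$. By Proposition 3.3, $b-v$ is strictly convex, and (3) gives the claim.

Suppose now that (A) holds, so that $\phi=f^{-1/2}$ is convex. Put $u=\sqrt{f(Q)}=1/\phi(Q)$. Since $Q'=\phi(Q)^2$, the right derivative of $u$ is $-\phi'_+(Q)$, so $u$ is concave on $J$. Let
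$$\lambda=\frac{Q'}{T'}=\Big(\frac wu\Big)^2 .$$
Take $x<y<x'$ in $J$, and let $C$ be the larger of the values of $w/u$ at $x$ and $x'$. The function $w-Cu$ is strictly convex and nonpositive at $x$ and $x'$, so it is negative at $y$. Thus $\lambda(y)<\max\{\lambda(x),\lambda(x')\}$.

In particular, if $\lambda(x)\le\lambda(y)$ for some $x<y$, then $\lambda$ is strictly increasing to the right of $y$. So $\lambda$ is strictly decreasing and then strictly increasing, where either part may be absent.

Let $H=\lambda T-Q$. At $z=F(r)$ we have $H(z)=(b(z)-rf(r))/f(r)$, which has the sign of $G'(r)$. Since $Q'=\lambda T'$, for $x<y$ we have
$$H(y)-H(x)=T(x)\big(\lambda(y)-\lambda(x)\big)+\int_x^y\big(\lambda(y)-\lambda(t)\big)T'(t)\,dt. \tag{4}$$
As $T$ and $T'$ are positive, $H$ is strictly monotone wherever $\lambda$ is, and in the same direction. So $H$, too, strictly decreases and then strictly increases. It is therefore negative on an interval and has at most two zeros. □

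We can now prove our main result.

**THEOREM 3.5 (NUMBER OF EQUILIBRIA).** *Let $N\ge3$. If $F$ is $k$-admissible, there are at most $2k+1$ equilibria for every $\varepsilon$. If $F$ is admissible, exactly one of the following holds.*

1. *$G$ is strictly increasing, and the equilibrium is unique for every $\varepsilon$.*
2. *There are $0<r_1<r_2<\infty$ such that $G$ strictly increases on $(0,r_1]$, strictly decreases on $[r_1,r_2]$, and strictly increases on $[r_2,\infty)$. With $\varepsilon_-=G(r_2)$ and $\varepsilon_+=G(r_1)$, the number of equilibria is exactly*
$$\begin{cases}1&\text{if }\varepsilon\notin[\varepsilon_-,\varepsilon_+],\\ 2&\text{if }\varepsilon\in\{\varepsilon_-,\varepsilon_+\},\\ 3&\text{if }\varepsilon_-<\varepsilon<\varepsilon_+ .\end{cases}$$

PROOF. The complement of the $k$ admissible intervals in $(0,\infty)$ has finitely many components. On each of them $F$ is constant, so $G$ is strictly increasing there. By Lemma 3.4 and continuity, $(0,\infty)$ therefore splits into at most $k$ intervals on which $G$ strictly decreases and at most $k+1$ on which it strictly increases. Each contains at most one solution of $G(r)=\varepsilon$, which proves the first claim by Lemma 3.1.

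By (1), $G$ is positive, tends to $0$ at $0$, and tends to $\infty$ at $\infty$. An interval of decrease is therefore bounded and bounded away from $0$. For $k=1$ this leaves the two shapes in the statement, and the counts follow from the intermediate value theorem. □

The theorem also determines how the equilibria behave. Inside the window, adding noise lowers the two outer thresholds and raises the middle one, so the middle equilibrium is the only one at which extra noise can reduce participation. It is also the tipping point. The best response $r\mapsto\frac\varepsilon NT(F(r))$ is nondecreasing and exceeds $r$ exactly when $G(r)<\varepsilon$. Its iterates therefore converge to the lowest threshold from any start below the middle one, and to the highest from any start above it.

### 3.3. Tightness

Could a weaker assumption give the same conclusion? For $\rho<0$, a density is called *$\rho$-concave* if $f^\rho$ is convex, and this condition weakens as $\rho$ decreases. Condition (A) is the case $\rho=-1/2$. Another standard weakening of log-concavity is that the hazard rate $f/(1-F)$ be nondecreasing.

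**THEOREM 3.6.** *Fix an integer $k\ge1$.*

1. *Let $N\ge4$ and $-1<\rho<-1/2$. Some $\rho$-concave density, positive and continuous on a compact interval, has at least $k$ equilibria for all $\varepsilon$ in an open interval. Another such density has a continuum of equilibria at one value of $\varepsilon$.*
2. *For $N\ge3$, the same holds with a nondecreasing hazard rate in place of $\rho$-concavity.*
3. *For $N\ge3$, some $k$-admissible distribution has $2k+1$ equilibria at one value of $\varepsilon$.*

PROOF. For the first two parts we construct the quantile function $Q$ on $[0,1]$, with $Q(0)>0$ and with $Q'$ positive and continuous. On some interval $Z$ we will have $Q=T+\eta\psi$. Here $\eta\ge0$ is small, and $\psi$ is a smooth function, compactly supported in the interior of $Z$, that takes alternating signs at $k+1$ points. Then
$$G(Q(z))=N\Big(1+\eta\,\frac{\psi(z)}{T(z)}\Big)\qquad(z\in Z).$$
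For $\eta=0$ this gives a continuum of equilibria at $\varepsilon=N$. For $\eta>0$ it gives at least $k$ equilibria for every $\varepsilon$ near $N$. It remains to choose $Z$ and extend $Q$.

(1) Let $\alpha=1+\rho\in(0,1/2)$ and $h=(T')^{-\alpha}$. Since $T'(0)=1$, $T''(0)=2$ and $T'''(0)=6$,
$$(1+\alpha)T''(0)^2<T'(0)T'''(0)\qquad\text{and}\qquad \alpha T''(0)<T'(0). \tag{5}$$
These inequalities say that $h''(0)<0$ and $h(0)+h'(0)>0$. So for small $z_0>0$ we have $h''<0$ on $Z=[0,z_0]$, and the tangent to $h$ at $z_0$ is positive on $[z_0,1]$.

For small $\eta$, $Q'$ is positive and $(Q')^{-\alpha}$ is concave on $Z$. Extend $(Q')^{-\alpha}$ to $[0,1]$ along that tangent, and integrate to obtain $Q$. The function $\tilde h=(Q')^{-\alpha}=f(Q)^\alpha$ is positive, concave and continuously differentiable. By the chain rule,
$$(f^\rho)'(r)=\frac\rho\alpha\,\tilde h'(F(r)).$$
This is nondecreasing, so $f^\rho$ is convex.

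(2) The hazard rate at $Q(z)$ is the reciprocal of $(1-z)Q'(z)$. Let $g(z)=(1-z)T'(z)$, so that $g'(1)=-T'(1)<0$. For $z_0$ close to $1$ we have $g'<0$ on $Z=[z_0,1]$, and also $g(z_0)\log\frac1{1-z_0}<T(z_0)$. For small $\eta$, $Q'$ is positive and $(1-z)Q'$ is decreasing on $Z$. Extend $Q$ to $[0,z_0]$ by setting $(1-z)Q'(z)=g(z_0)$. The hazard rate is then nondecreasing, and
$$Q(0)=T(z_0)-g(z_0)\log\tfrac1{1-z_0}>0 .$$

(3) For $j=1,\dots,k$, spread mass $1/k$ uniformly over an interval $[l_j,l_j']$ with $T(\frac{j-1}k)<l_j<l_j'<T(\frac jk)$. Then $G(l_j)>N>G(l_j')$ for every $j$. Together with (1), this gives $2k+1$ solutions of $G(r)=N$. □

The restriction $N\ge3$ in Theorem 3.5 is also needed. For $N=\varepsilon=2$ and $F$ uniform on $[1,2]$, every $r\in[1,2]$ is an equilibrium threshold.

### 3.4. Uniqueness

We next drop all assumptions on shape and ask how large a population guarantees uniqueness. As in Theorem 3.16 of Ghosh and Ligett, we assume only a bounded density and $F(\varepsilon)<1$. If $F(\varepsilon)=0$, Lemma 3.1 already gives uniqueness.

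**THEOREM 3.7 (UNIQUENESS FOR BOUNDED DENSITIES).** *Fix $N\ge2$, $\varepsilon>0$, $c>0$ and $z=1-\delta\in(0,1)$, and let*
$$\Lambda=c\varepsilon\,\min\Big\{T'(z),\frac{T(z)}z\Big\}.$$

1. *If $\Lambda<N$, every $F$ with density at most $c$ and $F(\varepsilon)=z$ has a unique equilibrium. This holds in particular when $N\ge c\varepsilon/(\delta\max\{\delta,1-\delta\})$.*
2. *If $\Lambda>N$, some $F$ with $F(\varepsilon)=z$ has at least three equilibria, and has a density that is positive, continuous and at most $c$ on its support $[0,r_{\max}]$.*

PROOF. Let $K=c\varepsilon/N$.

(1) Suppose $r<s$ are equilibrium thresholds, and let $y=F(s)$. Since $s\le\varepsilon$, we have $y\le z$. By convexity of $T$ and the density bound,
$$s-r=\frac\varepsilon N\big(T(F(s))-T(F(r))\big)\le K\,T'(y)\,(s-r).$$
So $KT'(y)\ge1$. Also $y\le cs=KT(y)$. The convex function $x\mapsto KT(x)-x$ thus has nonnegative value and slope at $y$, and therefore also at $z$. This says that $\Lambda\ge N$, a contradiction. The explicit condition follows from $T(z)<1/\delta$ and $T'(z)<1/\delta^2$.

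(2) Here $KT'(z)>1$ and $KT(z)>z$. Take $z_0\in(0,z)$ close to $z$, and put $r_0=\varepsilon T(z_0)/N$. Since $\varepsilon T(z)/N<\varepsilon$, we can arrange that
$$KT'(z_0)>1,\qquad z_0<KT(z_0)=cr_0,\qquad z-z_0<c(\varepsilon-r_0).$$
Choose $\sigma$ with $N/(\varepsilon T'(z_0))<\sigma<c$. The last two inequalities allow a continuous $f:[0,\varepsilon]\to(0,c]$ with $f(r_0)=\sigma$, mass $z_0$ on $[0,r_0]$, and mass $z-z_0$ on $[r_0,\varepsilon]$. Continue $f$ as a constant until its total mass is one.

Then $G(r_0)=\varepsilon$. Also $G'(r_0)<0$ by (3), because $r_0\sigma>b(z_0)$. By (1), the equation $G(r)=\varepsilon$ has a further solution on each side of $r_0$. □

For fixed $\delta$, we have $T_N(z)\to1/\delta$ and $T_N'(z)\to1/\delta^2$ as $N\to\infty$. The explicit condition in part 1 therefore has the optimal leading constant as $c\varepsilon\to\infty$.

The dependence on $c$ disappears if $R$ is *unimodal*, meaning that there are no $r<s<t$ with $R(s)<\min\{R(r),R(t)\}$. The following fact is known in the pricing literature [Lariviere 2006; Ewerhart 2013].

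**PROPOSITION 3.8.** *If $F$ is admissible, then $R$ is unimodal.*

PROOF. Use the notation of Lemma 3.4, with $J=(0,1)$. A positive concave function on $(0,1)$, divided by $1-z$, is nondecreasing.

Under (B), $R'(Q(z))=(1-z)\big(1-\frac{v(z)}{1-z}\big)$, and the second factor is nonincreasing. Under (A), apply (4) with $1/(1-z)$ in place of $T$. Now $\lambda=((1-z)/u)^2$ is nonincreasing, so $H=(1-z)Q'-Q$ is nonincreasing, and $H$ has the sign of $R'(Q(z))$.

In both cases $R$ is nondecreasing and then nonincreasing on $I$. It equals $r$ to the left of $I$ and $0$ to the right. □

**THEOREM 3.9 (UNIQUENESS WITHOUT A DENSITY BOUND).** *Let $N\ge2$. If $R$ is unimodal and $N(1-F(\varepsilon))\ge1$, the equilibrium is unique. For no $N$ can the constant $1$ be lowered, even among distributions satisfying (A).*

PROOF. Suppose $r<s$ are equilibrium thresholds. Then $s\le\varepsilon$ and $0\le F(r)<F(s)$. By (1),
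$$R(s)=\frac\varepsilon N\big(1-F(s)^N\big)<R(r)\qquad\text{and}\qquad R(s)<\frac\varepsilon N\le R(\varepsilon).$$
Hence $s<\varepsilon$, and the points $r<s<\varepsilon$ contradict unimodality.

For the second claim, let $\varepsilon=1$ and $\gamma\in(0,1)$, and take
$$F(r)=1-\frac{1-\gamma}{Nr-\gamma}\qquad(r\ge1/N). \tag{6}$$
Here $f^{-1/2}$ is affine. With $z=F(r)$ and $r\ge1/N$, the equation $G(r)=1$ reduces to $z^N=\gamma z$. So there are equilibria at $z=0$ and at $z=\gamma^{1/(N-1)}$. On the other hand, $N(1-F(1))=N(1-\gamma)/(N-\gamma)$, which tends to $1$ as $\gamma\to0$. □

### 3.5. The window in a growing population

Where does the window lie, and how does it move with $N$? For admissible $F$, define
$$x_N=F^{-1}(1-1/N),\qquad \kappa_N=\frac1{1-(1-1/N)^N}<\frac e{e-1},\qquad R^*=\sup_rR(r).$$

**THEOREM 3.10.** *Let $F$ be admissible, and consider $N\ge3$. If $R$ is nondecreasing, the equilibrium is always unique. Otherwise, and in particular if $F$ has finite mean, there are $N_c$ and $\theta\in[0,1)$ such that a window exists exactly when $N\ge N_c$, and for these $N$:*

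1. *Both $\varepsilon_-(N)$ and $\varepsilon_+(N)$ are nondecreasing in $N$. For any fixed $\varepsilon$, the population sizes with multiple equilibria therefore form an interval of integers.*
2. *$NR^*\le\varepsilon_+(N)\le NR^*/(1-\theta^N)$.*
3. *$\varepsilon_-(N)>x_N$. If $N\ge1/(1-\theta)$, then also $\varepsilon_-(N)\le\kappa_Nx_N$.*

PROOF. By (3), $G_N'$ is negative in $I$ exactly on
$$D_N=\{r\in I: rf(r)>b_N(F(r))\}.$$
The quantity $z/b_N(z)$ is the mean of the distribution on $\{0,\dots,N-1\}$ with weights $z^j$. It increases with $N$ to $z/(1-z)$, so $b_N(z)$ decreases to $1-z$. The sets $D_N$ therefore increase with $N$, and their union is $\{r\in I:R'(r)<0\}$.

This union is empty exactly when $R$ is nondecreasing. That is impossible if the mean is finite, since then $R(r)\to0$ as $r\to\infty$. If the union is nonempty, let $N_c$ be the first $N\ge3$ with $D_N\ne\emptyset$. For $N\ge N_c$ the intervals $D_N=(r_1(N),r_2(N))$ are nested. Put $\theta=F(r_1(N_c))<1$.

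(1) Since $T_N(z)/N$ is an average of a nonincreasing sequence, $G_{N+1}\ge G_N$. The value $\varepsilon_+(N)$ is the maximum of $G_N$ on $(0,r_2(N)]$, and $\varepsilon_-(N)$ is its minimum on $[r_1(N),\infty)$. Hence
$$\varepsilon_+(N+1)\ge G_{N+1}(r_1(N))\ge\varepsilon_+(N),\qquad \varepsilon_-(N+1)\ge G_N(r_2(N+1))\ge\varepsilon_-(N).$$

(2) The function $R$ is unimodal and strictly decreasing on $D_N$, so $R^*$ is attained at some $r\le r_1(N)$. By (1), $\varepsilon_+(N)\ge G_N(r)\ge NR^*$. The upper bound follows from (1) at $r_1(N)$, since $F(r_1(N))\le\theta$.

(3) There are two equilibria at $\varepsilon_-(N)$, so Theorem 3.9 forces $\varepsilon_-(N)>x_N$. If $N\ge1/(1-\theta)$, then $x_N\ge r_1(N)$, and so $\varepsilon_-(N)\le G_N(x_N)=\kappa_Nx_N$. □

Neither constant in part 3 can be improved. For the distribution (6) we have $\varepsilon_-\le1$, while $x_N\to1$ as $\gamma\to0$. For the other constant, (2) shows that $b(z)/(1-z)$ is strictly increasing; let $\nu>1$ be its value at $z=1-1/N$. The Pareto distribution $F(r)=1-r^{-\nu}$ on $[1,\infty)$ has $rf(r)=\nu(1-F(r))$. Hence $D_N=(1,x_N)$, $\theta=0$, and $\varepsilon_-=\kappa_Nx_N$.

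As an illustration, take exponential requirements with mean one and large $N$. The window opens between $\ln N$ and $\frac e{e-1}\ln N$, and closes at $(1+o(1))N/e$. An analyst who uses the least noise compatible with the high-participation equilibrium adds noise of order $1/N$. To make that equilibrium the only one, she needs noise of order $1/\ln N$.

### 3.6. Unknown population size

Suppose finally that $N$ is random and independent of the requirements, with finite mean $\mu$ and $\Pr[N\ge2]>0$. As is standard [McAfee and McMillan 1987], an agent who finds herself in the population assigns probability $n\Pr[N=n]/\mu$ to size $n$. Agents are anonymous, so we consider symmetric equilibria.

Let $t_j=\Pr[N>j]$. If the others abstain with probability $z$, an agent's expected privacy is
$$\frac\varepsilon\mu\sum_{n\ge1}\Pr[N=n]\,T_n(z)=\frac\varepsilon\mu\sum_{j\ge0}t_jz^j .$$
In this subsection, therefore, $T(z)=\sum_jt_jz^j$ and $G(r)=\mu r/T(F(r))$. The sequence $(t_{j+1})_{j\ge0}$ is log-concave whenever the prior has an increasing failure rate, as Poisson, binomial and uniform priors do.

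**THEOREM 3.11.** *The following hold for symmetric equilibria.*

1. *Suppose $(t_{j+1})_{j\ge0}$ is log-concave and not geometric. Then the conclusions of Theorem 3.5 hold for every $F$ whose admissible intervals all satisfy (A).*
2. *For every prior, the sufficient conditions for uniqueness in Theorems 3.7 and 3.9 hold with $\mu$ in place of $N$.*
3. *If $N$ is uniform on $\{2,4\}$, then for every $k$ some admissible $F$ satisfying (A) has at least $k$ equilibria for all $\varepsilon$ in an open interval.*

PROOF. The function $T$ is continuous, convex and strictly increasing on $[0,1]$, with $t_0\le T\le\mu$. So $r\le G(r)\le(\mu/t_0)r$, and the conclusions of Lemma 3.1 hold for symmetric equilibria.

(1) The first half of the proof of Proposition 3.3 shows that $(T')^{-1/2}$ is strictly convex. Case (A) of Lemma 3.4 uses only this and the positivity of $T$ and $T'$. The proof of Theorem 3.5 then applies unchanged.

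(2) The proof of Theorem 3.7(1) uses convexity of $T$ and the bounds $T(z)<1/\delta$ and $T'(z)<1/\delta^2$. These bounds hold because $t_j\le1$ and $t_j\to0$. For Theorem 3.9, note that $(1-z)T(z)=1-\mathbb E[z^N]$. An equilibrium threshold thus satisfies $R(r)=\frac\varepsilon\mu(1-\mathbb E[F(r)^N])$. The right side is strictly decreasing in $F(r)$, and is below $\varepsilon/\mu$ when $F(r)>0$. That is all the proof requires.

(3) Here $T(z)=1+z+z^2/2+z^3/2$, so $T'(0)=T''(0)=1$ and $T'''(0)=3$. The inequalities (5) hold with $\alpha=1/2$. The construction in Theorem 3.6(1) therefore applies with $\rho=-1/2$ and with $\mu$ in place of $N$. □

## 4. FURTHER DIRECTIONS

For admissible requirements, the outcome of the participation game at any $N\ge3$ is governed by a single window of noise levels. We close with three questions that our results leave open.

### 4.1. Other privacy guarantees

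Proposition 3.3 relies on the guarantee improving as $1/n$. In some other forms of hiding in a crowd it improves more slowly, for example as $1/\sqrt n$. It would be useful to know which concavity exponent then replaces $-1/2$.

### 4.2. Richer populations

Lemma 3.1 uses the fact that requirements are independent and identically distributed. If agents draw from different distributions, they generally use different thresholds, and the problem is no longer one-dimensional. We do not know the maximum number of equilibria in that case, even for log-concave densities. We also do not know which priors on $N$ allow condition (B) in Theorem 3.11.

### 4.3. Choosing the noise

Theorem 3.10 shows that an analyst can pay heavily for uniqueness. Inside the window, though, best-response dynamics reach the best equilibrium from any start below the single middle threshold. How cheaply can she cross that threshold, by recruiting a few participants in advance or by revealing how many have already joined?
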